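\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mc}{\mathrm{i}}
\newcommand{\D}{\mathsf{D}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Sharp convergence bounds for the scaling-and-squaring computation of the inverses of matrix $\varphi$-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of Aceto and Gemignani for computing $\psi_\ell(A)=\varphi_\ell(A)^{-1}$ passes from $\psi_\ell(B)$ to $\psi_\ell(2B)$ by the Newton-Schulz iteration. For $\ell\ge2$, their convergence theorem for spectra in the left half-plane assumes an inequality that was observed numerically. We remove this assumption and allow any scaling factor $t\ge 2$ when $\ell\ge3$. For an integer $\ell\ge2$ and a real $t\ge2$, let $\rho_{\ell,t}$ be the supremum of the convergence factor $|1-\varphi_\ell(tz)/\varphi_\ell(z)|$ over $\Re z\le0$. We prove that $\rho_{\ell,t}\ge1-1/t$, with equality if and only if $\ell\ge2t+3$. For $\ell\ge3$ we prove that $\rho_{\ell,t}\le1-\ell/((\ell+1)t)$, where the constant $\ell/(\ell+1)$ is optimal as $t\to\infty$. We also show that $0.682<\rho_{2,2}<0.695$. Hence the worst-case factor of the original method is below $0.695$ for every $\ell\ge2$, and it equals $1/2$ exactly when $\ell\ge7$. For dissipative matrices we deduce iteration counts, in exact arithmetic, that do not depend on the dimension.
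\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Exponential integrators for stiff differential equations \cite{HO} are built from the entire functions $\varphi_0(z)=e^z$ and
\begin{equation}\label{defphi}
\varphi_\ell(z)=\frac1{(\ell-1)!}\int_0^1e^{(1-\xi)z}\xi^{\ell-1}\,d\xi
=\sum_{k=0}^{\infty}\frac{z^k}{(k+\ell)!}
=\frac1{z^{\ell}}\Big(e^z-\sum_{j=0}^{\ell-1}\frac{z^j}{j!}\Big),\qquad \ell=1,2,\dots
\end{equation}
Their reciprocals $\psi_\ell=1/\varphi_\ell$, evaluated at a matrix, occur in differential problems with non-local conditions and in the related inverse problems \cite{AG,BEG,Gem}.

The matrices $\varphi_\ell(A)$ can be recovered from approximations at $A/2^s$ by doubling formulas \cite{SW,AL}. For their inverses, rational approximations of $\psi_1$ were studied in \cite{BEG}. Gemignani \cite{Gem} used the Newton-Schulz iteration to raise the index $\ell$ when the spectrum lies in a horizontal strip. Aceto and Gemignani \cite{AG} then used the same iteration to double the argument: they invert $\varphi_\ell(2B)$, taking $\psi_\ell(B)$ as the initial guess. If the factor $2$ is replaced by a general factor $t$, the convergence of this step is governed by
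\begin{equation}\label{defrho}
\mathcal C_{\ell,t}(z)=1-\frac{\varphi_\ell(tz)}{\varphi_\ell(z)},\qquad
\rho_{\ell,t}=\sup_{\Re z\le0}|\mathcal C_{\ell,t}(z)|.
\end{equation}
The step converges if and only if $|\mathcal C_{\ell,t}|<1$ on the spectrum of $B$.

The analysis in \cite{AG} concerns $t=2$. It gives $|\mathcal C_{\ell,2}|<1/2$ on the negative real axis, and $|\mathcal C_{1,2}|<1$ in the open left half-plane. Since $\mathcal C_{1,2}(z)=(1-e^z)/2$, the constant $1$ cannot be lowered for $\ell=1$. For $\ell\ge2$, the main convergence result \cite[Theorem 3.4]{AG} states that $|\mathcal C_{\ell,2}(z)|<1$ for $\Re z<0$, \emph{provided that}
\begin{equation}\label{hyp}
|\mathcal C_{\ell,2}(\mc y)|\le2\,|\mathcal C_{\ell,2}(-y)|\qquad\text{for all }y\ge0.
\end{equation}
This hypothesis is supported there by numerical evidence. We are not aware of a later proof of the hypothesis or of the conclusion.

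In this paper we prove the conclusion unconditionally, by an argument that neither uses nor decides \eqref{hyp}, and we strengthen it. For integers $\ell\ge2$ and real $t\ge2$ we obtain the following results.
\begin{itemize}
\item We have $0.682<\rho_{2,2}<0.695$, whereas $\rho_{2,t}>1$ for large $t$ (Theorem~\ref{thm:two}).
\item If $\ell\ge3$, then $\rho_{\ell,t}\le1-\frac{\ell}{(\ell+1)t}$. Thus the step converges however large $t$ is. For each $\ell$, the constant $\frac{\ell}{\ell+1}$ is optimal as $t\to\infty$ (Theorem~\ref{thm:all}).
\item We always have $\rho_{\ell,t}\ge1-1/t$, and equality holds if and only if $\ell\ge2t+3$ (Theorem~\ref{thm:sharp}).
\end{itemize}
For the method of \cite{AG}, the conditional bound $1$ is therefore replaced by
\[
\rho_{2,2}<0.695,\quad \rho_{3,2}\le\tfrac58,\quad\rho_{4,2}\le\tfrac35,\quad\rho_{5,2}\le\tfrac7{12},\quad\rho_{6,2}\le\tfrac47,\qquad \rho_{\ell,2}=\tfrac12\quad(\ell\ge7).
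\]

As in \cite{AG}, the maximum principle reduces the problem to the imaginary axis. There $\psi_\ell$ satisfies a Riccati equation. Such equations are an established tool for bounding ratios of hypergeometric functions of a real argument; see Segura \cite{Seg}. In our setting, the relevant quantities, once multiplied by $|\varphi_\ell|^2$, satisfy real linear differential equations whose right-hand sides have known signs. An exact identity then produces the threshold $2t+3$.

Section~\ref{sec:axis} contains the estimates on the imaginary axis. The three convergence theorems are proved in Section~\ref{sec:method}. In Section~\ref{sec:counts} we derive iteration counts and describe an initial guess that is linear in $A$. Section~\ref{sec:end} lists some remaining questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates for $\psi_\ell(z)$ on the imaginary axis}\label{sec:axis}

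The series in \eqref{defphi} gives, for $\ell\ge1$,
\begin{equation}\label{rec}
z\varphi_\ell'(z)+\ell\varphi_\ell(z)=\varphi_{\ell-1}(z)=\frac1{(\ell-1)!}+z\varphi_\ell(z).
\end{equation}
For $y\ge0$ put $\D=y\,\frac{d}{dy}$ and
\[
S_j(y)=\sum_{k=0}^\infty\frac{(-1)^ky^{2k}}{(2k+j)!},\qquad\text{so that}\qquad\varphi_j(\pm\mc y)=S_j(y)\pm\mc yS_{j+1}(y).
\]
Then
\begin{equation}\label{recS}
(\D+j+1)S_{j+1}=S_j,\qquad y^2S_{j+2}=\frac1{j!}-S_j,
\end{equation}
and in particular
\[
S_1=\frac{\sin y}y,\qquad S_2=\frac{1-\cos y}{y^2},\qquad S_3=\frac{y-\sin y}{y^3},\qquad S_4=\frac{y^2/2-1+\cos y}{y^4}.
\]
If $g$ is smooth on $[0,\infty)$ and $c>0$, integration of $\frac d{dv}[v^cg(vy)]$ yields
\begin{equation}\label{pos}
g(y)=\int_0^1v^{c-1}\,[(\D+c)g](vy)\,dv.
\end{equation}
Hence, if $(\D+c)g$ has constant sign, then $g$ has the same sign. We use this fact repeatedly, together with the fact that polynomials in $\D$ commute.

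Parts (a) and (b) of the first lemma are classical. They express the positive definiteness of truncated powers in dimensions one and three \cite{Askey}. We include their short proofs.

\begin{lemma}\label{lem:signs}
The following inequalities hold on $[0,\infty)$:
\begin{itemize}
\item[\rm(a)] $S_2\ge0$, and $S_j>0$ for $j\ge3$;
\item[\rm(b)] $\D S_j\le0$ for $j\ge3$;
\item[\rm(c)] $(\D+3)S_j\ge0$ for $j\ge4$;
\item[\rm(d)] $\D(\D+2)S_j\le0\le(\D+\frac92)(\D+2)S_j$ for $j\ge7$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{recS} and \eqref{pos}, it is enough to treat the smallest $j$ in each part. Part (a) is clear. For (b), we have
\[
-y^3\D S_3=(2+\cos y)\Big(y-\frac{3\sin y}{2+\cos y}\Big).
\]
The last factor vanishes at $0$ and has derivative $(1-\cos y)^2/(2+\cos y)^2\ge0$. Part (c) follows from
\[
2y^4(\D+3)S_4=2y^4(S_3-S_4)=(y-\sin y)^2+(1-\cos y)^2.
\]

For (d), let $Q=(\D+2)S_7=S_6-5S_7$. Then
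\[
-\D Q=\sum_{k\ge1}(-1)^{k-1}\frac{2k(2k+2)}{(2k+7)!}y^{2k},\qquad
(\D+\tfrac92)Q=\sum_{k\ge0}(-1)^{k}\frac{(2k+2)(2k+\frac92)}{(2k+7)!}y^{2k}.
\]
In each series, the modulus of the ratio of consecutive terms is largest for the first pair. There it equals $3y^2/110$ and $13y^2/324$, respectively. By the alternating series test, $-\D Q\ge0$ for $y\le6$ and $(\D+\frac92)Q\ge0$ for $y\le4$.

For larger $y$ we use \eqref{recS} to write
\[
y^4Q=\tfrac13+S_2-5S_3,\qquad y^4(\D+4)Q=\D(y^4Q)=S_1-7S_2+15S_3.
\]
If $y\ge6$, then $S_1\le\frac16$ and $S_3\le(y+1)/y^3\le\frac7{216}$. Hence
\[
-y^4\D Q=\tfrac43-S_1+11S_2-35S_3\ge\tfrac43-\tfrac16-\tfrac{245}{216}>0.
\]
Finally,
\[
y^4(\D+\tfrac92)Q=\frac16+\Big(\frac1y-\frac{25}{2y^3}\Big)\sin y+\frac{12+13\cos y}{2y^2}.
\]
For $y\ge4$ the coefficient of $\sin y$ is positive. Its maximum is attained at $y^2=75/2$ and is smaller than $\frac19$. So the right-hand side is at least $\frac16-\frac19-\frac1{32}>0$.
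\end{proof}

From now on $\ell\ge2$ is an integer, and
\[
a=\ell-1,\qquad\kappa=\frac{\ell}{\ell+1},\qquad f(y)=a!\,\varphi_\ell(-\mc y),\qquad U=|f|^2 .
\]
Since $f(0)=1/\ell$ and $S_{\ell+1}>0$, the function $f$ has no zeros on $[0,\infty)$. We write
\[
H(y)=\frac1{f(y)}=\frac{\psi_\ell(-\mc y)}{a!}=\alpha(y)+\mc\beta(y),
\]
with $\alpha,\beta$ real. By \eqref{rec}, $\D f=1-(\ell+\mc y)f$. Therefore
\begin{equation}\label{basic}
\alpha U=a!\,S_\ell,\qquad\beta U=a!\,yS_{\ell+1},\qquad(\D+2\ell)U=2\Re f=2\,a!\,S_\ell.
\end{equation}

\begin{lemma}\label{lem:box}
If $\ell\ge3$, then $\ell/2\le\alpha\le\ell$ and $\beta\ge\kappa y$. If $\ell\ge4$, then also $\alpha\ge\ell-\frac32$ and $\beta\le y$.
\end{lemma}

\begin{proof}
For any constant $\gamma$, equations \eqref{basic} and \eqref{recS} give
\begin{align}
(\D+2\ell)\big[(\alpha-\gamma)U\big]&=a!\,(\D+2\ell-2\gamma)S_\ell,\label{eqalpha}\\
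(\D+2\ell)\big[(\beta/y-\gamma)U\big]&=a!\,\big[(1-2\gamma)\D+2\ell-2\gamma(\ell+1)\big]S_{\ell+1}.\label{eqbeta}
\end{align}
By \eqref{pos}, we only need the signs of the right-hand sides. In \eqref{eqalpha} take $\gamma=\ell/2$, $\gamma=\ell$ and $\gamma=\ell-\frac32$, and use parts (a), (b) and (c) of Lemma~\ref{lem:signs}, respectively. In \eqref{eqbeta}, the choice $\gamma=\kappa$ gives $a!(1-2\kappa)\D S_{\ell+1}\ge0$. The choice $\gamma=1$ gives $-a!(\D+2)S_{\ell+1}=a!\,y^{-2}\D S_{\ell-1}$, which is nonpositive for $\ell\ge4$.
\end{proof}

Finer estimates concern the deviation of $H$ from the line $a+\mc y$. We set
\begin{equation}\label{defr}
r=H-a-\mc y=x-\mc\mu,\qquad x=\alpha-a,\qquad\mu=y-\beta,\qquad\nu=a-y\mu.
\end{equation}
With $\zeta=\mc y$, the last formula in \eqref{defphi} gives
\[
f=\frac{\zeta-1+e^{-\zeta}}{\zeta^2}\quad(\ell=2),\qquad
f=\frac{\zeta^2-2\zeta+2-2e^{-\zeta}}{\zeta^3}\quad(\ell=3),
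\]
and $f=\zeta^{-1}-a\zeta^{-2}+a(a-1)\zeta^{-3}+O(y^{-4})$ for $\ell\ge4$. Taking reciprocals, we obtain, as $y\to\infty$,
\begin{equation}\label{asym}
\begin{aligned}
\ell=2:&\quad r=-e^{-\zeta}+O(y^{-1}),&\quad\nu&=y\sin y+O(1),\\
\ell=3:&\quad r=(2+2e^{-\zeta})/\zeta+O(y^{-2}),&\nu&=-2\cos y+O(y^{-1}),\\
\ell\ge4:&\quad r=a/\zeta+O(y^{-2}),&\nu&=O(y^{-1}).
\end{aligned}
\end{equation}

\subsection{The case $\ell=3$}

For $\ell=3$ we need more than Lemma~\ref{lem:box} provides.

\begin{lemma}\label{lem:three}
Let $\ell=3$ and $y>0$. Then
\begin{itemize}
\item[\rm(a)] $\beta\le y$ and $|x|\le2/y$;
\item[\rm(b)] $x\le\sqrt{1-y^2/16}$ if $y\le2\sqrt2$;
\item[\rm(c)] $\alpha\ge24/13$ if $y\le6$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P=\zeta^2-2\zeta+2$, so that $|P|^2=y^4+4$. The formula for $f$ gives $|PH-\zeta^3|=2|H|$. We square this relation and complete the square. The result is $|H-c|=2/y$, where $c=\overline P\zeta^3/y^4=2+\mc y-2\mc/y$. Equivalently,
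\[
x^2+(\mu-2/y)^2=4/y^2.
\]
This proves (a). By Lemma~\ref{lem:box}, $\mu\le y/4$. If $y\le2\sqrt2$, then $y/4\le2/y$, and so $x^2\le4/y^2-(2/y-y/4)^2=1-y^2/16$. This proves (b).

For (c), we first show that $\alpha$ decreases on $(0,2\pi)$. Since $u\cot u$ decreases on $(0,\pi)$, the function
\[
\frac{S_3(y)}{S_2(y)}=\int_0^1\frac{\sin^2(vy/2)}{\sin^2(y/2)}\,dv
\]
increases on $(0,2\pi)$. Hence $\D\log S_3=S_2/S_3-3$ decreases there, and $S_3(vy)/S_3(y)$ increases in $y$ for each $v\in(0,1)$. By \eqref{basic} and \eqref{pos},
\[
\frac1{\alpha(y)}=2\int_0^1v^5\,\frac{S_3(vy)}{S_3(y)}\,dv,
\]
so $\alpha$ decreases. Finally, $-0.3<\sin6<-0.25$ gives
\[
\alpha(6)=\frac{108\,(6-\sin6)}{(6-\sin6)^2+(17+\cos6)^2}>\frac{675}{364}>\frac{24}{13}.\qedhere
\]
\end{proof}

\subsection{The case $\ell\ge7$}

For $\ell\ge7$ we can compare the three quantities $x$, $|r|^2$ and $\nu$.

\begin{lemma}\label{lem:seven}
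If $\ell\ge7$, then
\[
0\le x\le|r|^2\le\tfrac85x\qquad\text{and}\qquad\tfrac12|r|^2\le\nu\le ax.
\]
\end{lemma}

\begin{proof}
The equation for $f$ gives $\D H=(\ell+\mc y-H)H=(1-r)H$, that is,
\[
\D r=a-(a-1+\mc y)r-r^2.
\]
It follows that
\[
\D x=\nu-(a-1)x-x^2+\mu^2,\qquad\D|r|^2=2ax-2(a-1+x)|r|^2.
\]
Moreover, $\D U=2(x-1)U$ by \eqref{basic}. Put $W=xU$ and $V=|r|^2U$. Equation \eqref{eqalpha} with $\gamma=a$ and the product rule give the linear relations
\begin{equation}\label{linear}
(\D+2\ell)W=a!\,(\D+2)S_\ell,\qquad(\D+2a)V=2aW,\qquad\nu U=(\D+\ell)W-V.
\end{equation}
By Lemma~\ref{lem:signs}(d), the inequalities
\[
\D g\le0\le(\D+\tfrac92)g
\]
hold for $g=(\D+2)S_\ell$. By \eqref{pos} and the first two relations in \eqref{linear}, they hold for $g=W$ and then for $g=V$.

The second relation now gives $(2a-\frac92)V\le2aW\le2aV$. Since $a\ge6$ and $V\ge0$, we get $\frac58V\le W\le V$, which is the first assertion. The third relation gives $\nu U\le\ell W-V\le aW$ and
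\[
\nu U\ge(\ell-\tfrac92)W-V\ge(\tfrac52\cdot\tfrac58-1)V\ge\tfrac12V.\qedhere
\]
\end{proof}

These pointwise bounds allow us to compare the values of $r$ at two different points.

\begin{lemma}\label{lem:twopoint}
If $\ell\ge7$, $y>0$ and $\eta\ge2y$, then $|r(y)-r(\eta)|^2\le2\nu(y)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:box} and \ref{lem:seven}, at every point we have
\begin{equation}\label{lens}
\mu\ge0,\qquad\nu\ge0,\qquad0\le x\le1,\qquad x(1-x)\le\mu^2\le x(\tfrac85-x)\le\tfrac{16}{25}.
\end{equation}
Thus $|r(y)-r(\eta)|^2\le1+\frac{16}{25}<2$, which settles the case $\nu(y)\ge1$.

Suppose that $\nu(y)<1$, that is, $y\mu(y)>a-1$. For every $\eta\ge2y$,
\[
0\le\mu(\eta)\le\frac a\eta\le\frac a{2(a-1)}\,\mu(y)\le\frac35\,\mu(y).
\]
By \eqref{lens},
\[
x(\eta)\big(1-x(\eta)\big)\le\tfrac9{25}\,\mu(y)^2\le\tfrac{144}{625}<\tfrac14.
\]
So the continuous function $x$ does not take the value $\frac12$ on $[2y,\infty)$. It tends to $0$ by \eqref{asym}, and hence it is smaller than $\frac12$ on this whole interval. Consequently,
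\[
0\le x(\eta)\le\tfrac{18}{25}\,\mu(y)^2\le\tfrac{18}{25}\cdot\tfrac85\,x(y)\le2x(y).
\]
We have shown that $|x(y)-x(\eta)|\le x(y)$ and $|\mu(y)-\mu(\eta)|\le\mu(y)$. Therefore $|r(y)-r(\eta)|^2\le|r(y)|^2\le2\nu(y)$, by Lemma~\ref{lem:seven}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The scaling-and-squaring method with a general factor}\label{sec:method}

Let $B\in\mathbb C^{n\times n}$ and $t\ge2$. One step of the method is the Newton-Schulz iteration
\begin{equation}\label{NS}
X_0=\psi_\ell(B),\qquad X_{k+1}=2X_k-X_k\,\varphi_\ell(tB)\,X_k,\quad k\ge0.
\end{equation}
The algorithm of \cite{AG} performs this step with $t=2$ for $B=A/2^s,\dots,A/2$. Each iteration squares the residual, so that
\begin{equation}\label{residual}
I-X_k\,\varphi_\ell(tB)=\mathcal C_{\ell,t}(B)^{2^k}.
\end{equation}
Thus $\rho_{\ell,t}$ is the supremum of the spectral radius of the initial residual over all $B$ with spectrum in the closed left half-plane.

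\subsection{Convergence analysis}

Let $\ell\ge2$. By \eqref{defphi}, $z\varphi_\ell(z)\to-1/a!$ uniformly as $z\to\infty$ in $\Re z\le0$. The harmonic function $\Re\varphi_\ell$ therefore vanishes at infinity in this half-plane. It is nonnegative on the imaginary axis by Lemma~\ref{lem:signs}(a), and it is not constant, so it is positive for $\Re z<0$. Since $f$ has no zeros, we recover the known fact, also used in \cite{AG}, that $\varphi_\ell$ has no zeros in $\Re z\le0$.

It follows that $\mathcal C_{\ell,t}$ is holomorphic near the closed left half-plane and tends to $1-1/t$ at infinity in it. The maximum principle and conjugate symmetry give
\begin{equation}\label{reduce}
\rho_{\ell,t}=\sup_{y>0}|\mathcal C_{\ell,t}(\pm\mc y)|=\sup_{y>0}\frac{|H_t-H|}{|H_t|}\ \ge\ 1-\frac1t.
\end{equation}
Here and below, $H,\alpha,\beta,r,x,\mu,\nu$ are evaluated at $y$, and a subscript $t$ on any of them means evaluation at $ty$.

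We begin with $\ell=2$, where an explicit formula is available.

\begin{theorem}\label{thm:two}
We have
\[
0.682<\frac12\sqrt{\frac{\pi^2+16}{\pi^2+4}}\le\rho_{2,2}\le\frac{\pi+4}{2\pi+4}<0.695.
\]
Moreover, $\rho_{2,t}>1$ for all sufficiently large $t$.
\end{theorem}

\begin{proof}
For $z=\mc y$ with $y>0$,
\[
\frac{\varphi_2(2z)}{\varphi_2(z)}=\frac1{2(1-w)},\qquad w=\frac{(e^z-1)^2}{e^{2z}-1-2z},\qquad|w|^2=\frac{(1-\cos y)^2}{N(y)},
\]
where $N(y)=y^2-y\sin2y+\sin^2y$. We claim that $|w|\le2/\pi$, that is,
\[
G(y):=N(y)-\tfrac{\pi^2}4(1-\cos y)^2\ge0.
\]
Since $N'=4y\sin^2y$ and $N(\pi)=\pi^2$, the claim holds for $y\ge\pi$. On $(0,\pi)$,
\[
G'(y)=\sin^2y\,\Big(4y-\frac{\pi^2}2\tan\frac y2\Big).
\]
The last factor is concave, vanishes at $0$ with positive slope, and tends to $-\infty$ at $\pi$. So $G$ first increases and then decreases. As $G(0)=G(\pi)=0$, the claim follows.

The map $w\mapsto1/(2(1-w))$ takes the disc $|w|\le2/\pi$ onto the disc with diameter $[\frac\pi{2\pi+4},\frac\pi{2\pi-4}]$. The point of this disc farthest from $1$ is $\frac\pi{2\pi+4}$. With \eqref{reduce}, this gives the upper bound. The lower bound is the value at $y=\pi$, where $w=2\mc/\pi$.

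Finally, as $t\to\infty$, we have $\mathcal C_{2,t}(2\pi\mc/t)\to1-2\varphi_2(2\pi\mc)=1-\mc/\pi$, whose modulus exceeds $1$.
\end{proof}

From $\ell=3$ on, there is no upper limit on the scaling factor.

\begin{theorem}\label{thm:all}
Let $\ell\ge3$ be an integer. Then, for every real $t\ge2$,
\[
\rho_{\ell,t}\le1-\frac{\ell}{(\ell+1)\,t}.
\]
Moreover, $\lim_{t\to\infty}t\,(1-\rho_{\ell,t})=\ell/(\ell+1)$.
\end{theorem}

\begin{proof}
We show that, for every $y>0$,
\begin{equation}\label{ratios}
\frac\alpha{\alpha_t},\ \frac\beta{\beta_t}\in\Big[\frac\kappa t,\ 2-\frac\kappa t\Big].
\end{equation}
This gives $|\alpha_t-\alpha|\le(1-\kappa/t)\alpha_t$ and $|\beta_t-\beta|\le(1-\kappa/t)\beta_t$. Hence $|H_t-H|\le(1-\kappa/t)|H_t|$, and the bound follows from \eqref{reduce}.

By Lemmas~\ref{lem:box} and \ref{lem:three}(a), $\kappa y\le\beta\le y$. Thus $\kappa/t\le\beta/\beta_t\le1/(\kappa t)<1$. Lemma~\ref{lem:box} also gives $\alpha/\alpha_t\ge\frac12\ge\kappa/t$. It remains to bound $\alpha/\alpha_t$ from above.

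If $\ell\ge4$, then
\[
\frac\alpha{\alpha_t}\le\frac{2\ell}{2\ell-3}\le2-\frac\kappa2\le2-\frac\kappa t,
\]
where the middle inequality is equivalent to $(2\ell+3)(\ell-4)\ge0$.

If $\ell=3$ and $ty\le6$, then Lemma~\ref{lem:three}(c) gives $\alpha/\alpha_t\le\frac{13}8=2-\frac\kappa2$.

If $\ell=3$ and $ty\ge6$, then $\alpha_t\ge\frac53$ by Lemma~\ref{lem:three}(a). Since $\alpha=2+x$, it suffices to prove that
\[
x+\frac5{4t}\le\frac43.
\]
For $y\ge2\sqrt2$, the left-hand side is at most $1/\sqrt2+\frac58<\frac43$, by Lemma~\ref{lem:three}(a). For $y\le2\sqrt2$ we use $1/t\le y/6$, Lemma~\ref{lem:three}(b) and the Cauchy-Schwarz inequality:
\[
x+\frac5{4t}\le\sqrt{1-\frac{y^2}{16}}+\frac56\cdot\frac y4\le\frac{\sqrt{61}}6<\frac43.
\]
This proves \eqref{ratios}.

For the limit, fix $y>0$. By \eqref{asym}, $H_t/t\to\mc y$ as $t\to\infty$. Hence
\[
t\,(1-\rho_{\ell,t})\le t\,\Re\frac H{H_t}\longrightarrow\frac{\beta(y)}y.
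\]
By \eqref{basic}, $\beta(y)/y\to\kappa$ as $y\to0$. So $\limsup_{t\to\infty}t(1-\rho_{\ell,t})\le\kappa$, while $t(1-\rho_{\ell,t})\ge\kappa$ by the first part.
\end{proof}

We can now decide when the supremum equals the limit at infinity.

\begin{theorem}\label{thm:sharp}
Let $\ell\ge2$ be an integer and let $t\ge2$ be real. Then $\rho_{\ell,t}\ge1-1/t$, and
\[
\rho_{\ell,t}=1-\frac1t\qquad\text{if and only if}\qquad\ell\ge2t+3.
\]
In particular, $|1-\varphi_\ell(2z)/\varphi_\ell(z)|\le\frac12$ throughout $\Re z\le0$ if and only if $\ell\ge7$.
\end{theorem}

\begin{proof}
The lower bound is part of \eqref{reduce}. By the same formula, equality holds if and only if
\[
E(y):=(t-1)^2|H_t|^2-t^2|H_t-H|^2\ge0\qquad\text{for all }y>0.
\]
From \eqref{defr}, with $y\mu=a-\nu$ and $ty\mu_t=a-\nu_t$, we get
\begin{align*}
|H_t|^2&=t^2y^2+a(a-2)+2ax_t+|r_t|^2+2\nu_t,\\
t^2|H_t-H|^2&=t^2(t-1)^2y^2+2t(t-1)\big[(t-1)a-t\nu+\nu_t\big]+t^2|r-r_t|^2.
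\end{align*}
The terms in $y^2$ cancel in $E$. Since $a-2-2t=\ell-2t-3$, we arrive at the identity
\begin{equation}\label{key}
\begin{split}
E={}&(t-1)^2\big[a(\ell-2t-3)+|r_t|^2\big]+2(t-1)\big[(t-1)ax_t-\nu_t\big]\\
&+t^2\big[2(t-1)\nu-|r-r_t|^2\big].
\end{split}
\end{equation}

Suppose that $\ell\ge2t+3$. Then $\ell\ge7$, and the first bracket in \eqref{key} is nonnegative. Since $t-1\ge1$, the second is nonnegative by Lemma~\ref{lem:seven} and the third by Lemma~\ref{lem:twopoint}. Hence $E\ge0$.

Suppose now that $\ell<2t+3$, and put $E_0=(t-1)^2a(\ell-2t-3)<0$. We insert \eqref{asym} into \eqref{key}.
\begin{itemize}
\item If $\ell\ge4$, then $E(y)\to E_0$ as $y\to\infty$.
\item If $\ell=3$, then $E=E_0+2(t-1)(t^2\nu-\nu_t)+o(1)$. Along $y=2\pi k$ with $k\to\infty$, we have $t^2\nu-\nu_t\le-2t^2+2+o(1)$.
\item If $\ell=2$, then $E=2t(t-1)\,y\,(t\sin y-\sin ty)+O(1)$. This tends to $-\infty$ along $y=2\pi k-\pi/2$.
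\end{itemize}
In each case $E$ takes negative values, so $\rho_{\ell,t}>1-1/t$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Iteration counts}\label{sec:counts}

All statements in this section assume exact arithmetic and exact input matrices. A matrix $B$ is called \emph{dissipative} if $B+B^*$ is negative semidefinite. We use von Neumann's inequality \cite{vN} in its half-plane form. If $B$ is dissipative, and $g$ is holomorphic near the closed left half-plane and bounded on it, then $\|g(B)\|_2\le\sup_{\Re z\le0}|g(z)|$.

\begin{corollary}\label{cor:matrix}
Let $\ell=t=2$, or let $\ell\ge3$ and $t\ge2$. If all eigenvalues of $B$ have nonpositive real part, then the iteration \eqref{NS} converges quadratically to $\psi_\ell(tB)$. If $B$ is dissipative, then
\[
\|X_k-\psi_\ell(tB)\|_2\le\rho_{\ell,t}^{\,2^k}\,\|\psi_\ell(tB)\|_2,\qquad k\ge0,
\]
and no constant smaller than $\rho_{\ell,t}$ is valid for all dissipative $B$.
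\end{corollary}

\begin{proof}
By \eqref{residual}, $\psi_\ell(tB)-X_k=\mathcal C_{\ell,t}(B)^{2^k}\psi_\ell(tB)$. The spectral radius of $\mathcal C_{\ell,t}(B)$ is at most $\rho_{\ell,t}$, and $\rho_{\ell,t}<1$ by Theorems~\ref{thm:two} and \ref{thm:all}. For dissipative $B$, von Neumann's inequality gives $\|\mathcal C_{\ell,t}(B)\|_2\le\rho_{\ell,t}$. Matrices of order one show that the constant is optimal.
\end{proof}

For example, let $A$ be dissipative and fix the relative tolerance $2^{-64}$. Since $\rho_{\ell,2}^2<\frac12$, one doubling step needs at most seven iterations for every $\ell\ge2$, and at most six for $\ell\ge7$. For $\ell\ge3$, the $s\ge1$ doubling steps can be replaced by a single step with $B=A/2^s$ and $t=2^s$. Theorem~\ref{thm:all} bounds the relative error of this step by $\exp(-\frac34\,2^{k-s})$, so $s+6$ iterations suffice in total.

The estimates of Section~\ref{sec:axis} show that $\psi_\ell$ is close to a linear function. This suggests an initial guess that requires no previously computed inverse.

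\begin{proposition}\label{prop:linear}
Let $\ell\ge2$, $X_0=(\ell-1)!\,(\ell I-A)$ and $\delta_\ell=\frac2\ell(1-\frac1\ell)^{\ell-1}$. Then $\delta_\ell\le1/\ell$ and, in any induced norm,
\[
\|I-X_0\,\varphi_\ell(A)\|\le\delta_\ell\max_{0\le u\le1}\|e^{uA}\|.
\]
If all eigenvalues of $A$ have nonpositive real part, then this residual has spectral radius at most $\delta_\ell$. In that case the Newton-Schulz iteration for $\varphi_\ell(A)$, started at $X_0$, converges to $\psi_\ell(A)$.
\end{proposition}

\begin{proof}
By \eqref{rec} and \eqref{defphi},
\[
I-X_0\,\varphi_\ell(A)=(\ell-1)!\,\varphi_{\ell-1}(A)-\ell!\,\varphi_\ell(A)=\int_0^1e^{(1-\xi)A}p'(\xi)\,d\xi,\qquad p(\xi)=\xi^{\ell-1}-\xi^\ell.
\]
The polynomial $p$ vanishes at $0$ and $1$, increases up to $1-1/\ell$, and then decreases. Hence $\int_0^1|p'|=2p(1-1/\ell)=\delta_\ell$. This gives the norm bound. Applying it to each eigenvalue gives the spectral bound. Finally, Bernoulli's inequality gives $(1+\frac1{\ell-1})^{\ell-1}\ge2$, so $\delta_\ell\le1/\ell$.
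\end{proof}

Thus, if $A$ is dissipative, $\ell\ge2$ and $\varphi_\ell(A)$ is known, six iterations from this guess reach the tolerance $2^{-64}$, whatever the norm of $A$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:end}

The doubling step of Aceto and Gemignani converges, without any unproved hypothesis, for every $\ell\ge2$ and every spectrum in the closed left half-plane. For $\ell\ge3$ the same is true for every scaling factor $t\ge2$, and this fails for $\ell=2$. For $\ell\ge2$ and $t\ge2$, the worst-case convergence factor equals $1-1/t$ precisely when $\ell\ge2t+3$.

For $\ell<2t+3$ we have obtained bounds on $\rho_{\ell,t}$ but not its exact value. We have also not studied rounding errors. Their effect will determine whether large scaling factors and the linear initial guess are preferable in practice.

\end{document}
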